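# The Bit Complexity of Distributed Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with $n$ experts when an oblivious adversary spreads $T$ rounds over $k$ sites that communicate through a coordinator. Up to logarithmic factors, the optimal regret is $\sqrt{kT}$ without communication and $\sqrt T$ with unlimited communication. We prove that between these extremes, regret $R$ takes $\tilde\Theta(\sqrt{kT}+nkT/R^2)$ bits in total. In particular, $\tilde O(\sqrt{kT}+nk)$ bits give regret $\tilde O(\sqrt T)$. The cost attributable to the number of experts is thus only polylogarithmic per site and expert over the entire horizon.

## I. Introduction

Search, advertising and sensing services answer requests at many sites, and each site sees feedback only on the requests that it serves. Pooling this feedback improves the predictions but consumes bandwidth. Prediction with expert advice [1] is the basic model of such decisions when no statistical assumption is made on the data. A single observation in this model is a vector of $n$ losses, so the bandwidth depends both on how often the sites communicate and on how much they send.

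Kanade, Liu and Radunović [2] introduced the distributed problem and asked for the trade-off between regret and communication. For $T\ge2k^{2.3}$, $\epsilon\in(0,1/5)$ and fixed $n$, they obtained regret $O(\sqrt{k^{5(1+\epsilon)/6}T})$ with $O(T/k^\epsilon)$ messages. They left open whether regret below $\sqrt{kT}$ is possible with communication of the form $T^{1-\delta}f(k)$. They also treated $n$ as small and counted a vector of $n$ real numbers as one message. Bits are counted in [3], [4], in a different model where each loss is aggregated across servers. Lower bounds on the bits needed to locate a biased coordinate in distributed samples appear in [5], [6].

These works do not determine the bit complexity of the problem in [2], and reducing the number of messages is not enough to do so. We show that $\Omega(\sqrt{kT})$ messages are necessary, so a protocol whose messages are full loss vectors spends $\Omega(n\sqrt{kT})$ bits. To do better, it must be almost silent about almost all experts, and still notice when any of them becomes competitive. Distributed counters are efficient for monotone or random streams [7], [8], but loss differences are neither.

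We give upper and lower bounds that match up to logarithmic factors. Each site first uses a local learner to limit how much the experts' relative losses can oscillate. This lets the coordinator monitor all experts cheaply, to accuracy about $R$. From these coarse estimates it selects a pool of polylogarithmic size, and frequent communication is confined to the pool. Small pools are also used in memory-bounded prediction [9], and polylogarithmically many experts are known to suffice for a centralized learner [10]. Our pool must be chosen from estimates whose error is nearly as large as the whole regret budget.

Section II gives the model and the protocol, and Section III states the bounds. Section IV discusses their consequences, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

We use the site prediction model of [2], with $n\ge2$ and $T\ge k\ge2$. An adversary fixes in advance the sites $s_t\in[k]$ and the losses $\ell_t\in[0,1]^n$. In round $t$, site $s_t$ learns that it is active, chooses an expert $I_t$, and then observes $\ell_t$. The regret is
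$$\mathbb E\sum_{t=1}^T\ell_t(I_t)-\min_{i}\sum_{t=1}^T\ell_t(i).$$

As in [2], all nodes know $T$ and the current round. They also share a random string, an assumption that we remove in Section IV.

A message travels between the coordinator and one site and contains at least one bit. A broadcast therefore takes $k$ messages. A node may send just before a prediction, just after a loss is revealed, or on receiving a message. Messages are delivered one at a time, in a fixed order, before the game continues.

The *cost* of a protocol is the expected total number of bits sent. Let $B(R)$ be the infimum of the worst-case cost over protocols whose regret is at most $R$ on every input. We write $\Lambda=\lceil\ln(nT)\rceil$. The notation $\tilde O,\tilde\Theta$ hides powers of $\Lambda$, and all other implied constants are absolute.

### A. Prediction with full communication and with no communication

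Hedge with rate $\eta$ chooses each expert with probability proportional to $\exp(-\eta\cdot\text{its past loss})$. Its regret over $T$ rounds is at most [1, Theorem 2.2]
$$\frac{\ln n}{\eta}+\frac{\eta T}{8}.\tag{1}$$
Running it at the coordinator gives regret $O(\sqrt{T\ln n})$ at cost $\tilde O(nT)$. Running one copy at each site gives regret $O(\sqrt{kT\ln n})$ at no cost.

We also use the strongly adaptive forecaster of [11]. It deterministically produces distributions $q_t$ on the experts. For every expert $i$ and every interval of $\tau$ consecutive rounds in a run of length at most $T$, it satisfies
$$\sum_{t\text{ in the interval}}\big(\langle q_t,\ell_t\rangle-\ell_t(i)\big)\le c_0\sqrt{\tau\Lambda},\tag{2}$$
where $c_0\ge1$ is an absolute constant.

### B. Prediction with few bits

The protocol has an accuracy parameter $\Delta\ge1$ and four components, which use independent randomness. All losses are first rounded down to multiples of $1/T$. This changes the regret by at most one.

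*1) Surrogate experts.* Let $m=\lceil T/k\rceil$. Each site divides its own active rounds into *segments* of $m$ rounds, the last of which may be shorter. There are at most $2k$ segments in total.

In each segment the site runs a fresh forecaster satisfying (2). Let $b_t$ be $\langle q_t,\ell_t\rangle$ rounded down to a multiple of $1/T$. Let $X_u(i)$ be the sum of $\ell_t(i)-b_t$ over the first $u$ rounds of the segment. With $H=c_0\sqrt{m\Lambda}$, inequality (2) gives
$$X_v(i)-X_u(i)\ge-H\sqrt{(v-u)/m}\qquad(u\le v).\tag{3}$$

For each segment, the site draws $\theta=2H(2\Lambda-E)$, where $E$ is a standard exponential variable. Expert $i$ *retires* for the rest of the segment at the first $u\ge0$ with $X_u(i)>\theta$.

To play *surrogate* $i$, the site plays $i$ if it has not retired, and otherwise samples from $q_t$. Define $\tilde\ell_t(i)=\ell_t(i)$ in the first case and $\tilde\ell_t(i)=b_t$ in the second. Playing surrogate $i$ has expected loss at most $\tilde\ell_t(i)+1/T$.

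Let $\tilde X(i)$ be the path $X(i)$ stopped at retirement. It satisfies (3), and $|\tilde X_u(i)|\le W:=5H\Lambda$.

*2) Monitoring.* The *tracker of width $a$* of a path $\tilde X(i)$ starts at zero. It is reset to the current value of the path whenever the two differ by more than $a$.

Let $a_j=2^j\Delta/(4k)$, and let $J=O(\Lambda)$ be the least nonnegative integer with $a_J\ge W$. Write $Y^j(i)$ for the tracker of width $a_j$. Each segment selects each level $j<J$ independently with probability
$$\pi_j=\min\{1,\kappa ka_j^2/\Delta^2\},\qquad\kappa=480J\Lambda.$$
For each selected level and each expert, it reports every change of $Y^j(i)-Y^{j+1}(i)$. A report takes $O(\Lambda)$ bits.

After round $t$, the coordinator forms
$$G_t(i)=-\sum_{\text{segments}}\ \sum_{j\text{ selected}}\frac{Y^j(i)-Y^{j+1}(i)}{\pi_j},$$
where finished segments keep their final values. This is a multilevel estimator, in the sense of [12], of the cumulative gain
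$$\Gamma_t(i)=\sum_{u\le t}\big(b_u-\tilde\ell_u(i)\big).$$

*3) Pool selection.* The coordinator draws independent standard exponential variables $Z_1,\dots,Z_n$ once, as in follow-the-perturbed-leader [13]. For $r\ge0$, define
$$\gamma_r=20\Delta\Big(1+\frac1{6\Lambda}\Big)^r,\qquad F_t^r(i)=G_t(i)+\gamma_rZ_i,\qquad\bar F_t^r=\max_iF_t^r(i).$$
The maximizer, which is almost surely unique, is the *leader*. The set of near-leaders is
$$N_t^r=\{i:F_t^r(i)\ge\bar F_t^r-\gamma_r\}.$$

Stage $r$ begins at time $t_r$, with $t_0=0$, and uses the scores $F^r$. The next stage begins at the first time $t_{r+1}>t_r$ at which the leader lies outside $N_{t_r}^r$. When time $t$ belongs to stage $r$, the *pool* for round $t+1$ is $\bigcup_{t_r\le u\le t}N_u^r$.

If $r$ would exceed $7\Lambda^2$, or the pool would have more than $(21\Lambda)^2$ members, the coordinator *aborts* and uses the pool $\{1\}$ from then on.

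*4) Prediction.* An *epoch* is a maximal run of rounds with the same stage and pool. The abort rule ensures that there are $O(\Lambda^4)$ epochs. At the start of each epoch, the coordinator broadcasts the pool. The nodes then run a fresh copy of the protocol of Lemma 4 below on the surrogates in the pool.

## III. Performance Analysis

### A. An achievable trade-off

We first show that retirement costs almost nothing and that the stopped paths are cheap to track. The first property is in the spirit of the loss-free strategies of [14].

**Lemma 1.** *For every $i$, $\mathbb E\sum_t\tilde\ell_t(i)\le\sum_t\ell_t(i)+O(1)$. Moreover, a tracker of width $a$ is reset at most $3W^2/a^2$ times.*

*Proof.* Fix a segment and an expert, and let $M=\max_uX_u$. Retirement occurs exactly when $\theta<M$. In that case $\tilde X_{\rm end}\le\theta+1+(-\theta)_+$, while $X_{\rm end}\ge M-H$ by (3). Hence
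$$\tilde X_{\rm end}-X_{\rm end}\le(\theta-M+H+1)\mathbf 1\{\theta<M\}+(-\theta)_+.$$
By memorylessness, $\mathbb E[M-\theta\mid\theta<M]\ge2H\ge H+1$, so the first term has nonpositive mean. The second has mean $2He^{-2\Lambda}$. Summing over at most $2k$ segments gives $O(1)$.

If $a\ge W$, the tracker is never reset, so let $a<W$. By (3), a downward reset of size $x$ comes at least $mx^2/H^2$ rounds after the preceding reset or the start. The squares of the downward sizes therefore sum to at most $H^2$. Each size exceeds $a$, so there are at most $H^2/a^2$ downward resets, of total size at most $H^2/a$. The upward resets then have total size at most $H^2/a+W$. The total number of resets is at most $2H^2/a^2+W/a\le3W^2/a^2$. ∎

**Lemma 2.** *Monitoring costs $O(\Lambda^7nkT/\Delta^2)$ bits. With probability at least $1-1/T$,*
$$|G_t(i)-\Gamma_t(i)|\le\Delta\quad\text{for all }t,i.\tag{4}$$

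*Proof.* Condition on the retirement thresholds. Since $Y^J\equiv0$, the mean of $G_t(i)$ is minus the sum of $Y^0(i)$ over the segments. This is within $2ka_0=\Delta/2$ of $\Gamma_t(i)$. If $J=0$, there is nothing more to prove.

We have $|Y^j-Y^{j+1}|\le3a_j$. A term of $G_t(i)$ with $\pi_j=1$ is deterministic. A term with $\pi_j<1$ deviates from its mean by at most $3a_j/\pi_j\le12\Delta/\kappa$, and its variance is at most $9\Delta^2/(\kappa k)$. There are at most $2kJ$ independent terms. Bernstein's inequality bounds the probability of a deviation above $\Delta/2$ by
$$2e^{-\kappa/(144J+16)}\le2e^{-3\Lambda}.$$
A union bound over $t$ and $i$ gives (4).

By Lemma 1, the expected number of reports is at most
$$2kn\sum_{j<J}\pi_j\frac{6W^2}{a_j^2}\le\frac{12nk^2J\kappa W^2}{\Delta^2}=O\Big(\frac{\Lambda^6nkT}{\Delta^2}\Big).\qquad∎$$

Each switch made on the basis of these estimates may lose order $\Delta$. The next lemma shows that the losses do not accumulate. A leader from outside the initial pool of a stage joins the pool while it is still well behind, and following its rise pays for the errors.

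**Lemma 3.** *Fix surrogate losses and estimates satisfying (4). With probability at least $1-2/T$ over $Z$, the coordinator does not abort, and*
$$\sum_{\text{epochs }e}\ \min_{i\in\text{pool of }e}\ \sum_{t\in e}\tilde\ell_t(i)\le\min_i\sum_{t=1}^T\tilde\ell_t(i)+63\Lambda\Delta.\tag{5}$$

*Proof.* See Appendix A. ∎

Within a small pool, we can afford to send whole loss vectors.

**Lemma 4.** *Consider $d$ experts whose losses are multiples of $1/T$ in $[0,1]$, over at most $T$ rounds. There is a protocol with regret $O(\sqrt T\ln(2d))$ that sends $O(\sqrt{kT}\ln^2(dT))$ messages in expectation, each of $O(d\ln T)$ bits. It does not need to know the actual number of rounds.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *There is an absolute constant $c$ such that, for every $R\ge c\Lambda^5\sqrt T$,*
$$B(R)=O\left(\Lambda^9\Big(\sqrt{kT}+\frac{nkT}{R^2}\Big)\right).$$

*Proof.* See Appendix C. ∎

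The first term pays for prediction within the pool, and the second pays for monitoring all the experts.

### B. A matching lower bound

**Theorem 2.** *Let $\sqrt T\le R\le\sqrt{kT}/30$. Every protocol with worst-case regret at most $R$ sends at least $\sqrt{kT}/5$ messages in expectation on some input. Moreover,*
$$B(R)=\Omega\left(\sqrt{kT}+\frac{nkT}{R^2\ln T}\right).$$
*Both statements hold even if the sites are activated in a known cyclic order.*

*Proof.* See Appendix D. ∎

Thus neither term of Theorem 1 can be improved by more than logarithmic factors.

## IV. Results and Discussion

For $c\Lambda^5\sqrt T\le R\le\sqrt{kT}/30$, the two theorems give
$$B(R)=\tilde\Theta\Big(\sqrt{kT}+\frac{nkT}{R^2}\Big).$$
Up to logarithmic factors at its endpoints, this range covers all regrets between the two extremes of Section II-A. The table compares the protocols, with logarithmic factors omitted.

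| Protocol | Regret | Communication |
|---|---|---|
| Independent sites | $\sqrt{kT}$ | none |
| Hedge at the coordinator | $\sqrt T$ | $nT$ bits |
| [2], for fixed $n$ and $\epsilon<1/5$ | $\sqrt{k^{5(1+\epsilon)/6}T}$ | $T/k^\epsilon$ messages of up to $n$ reals |
| Theorem 1 | $R$ | $\sqrt{kT}+nkT/R^2$ bits |
| Theorem 1, smallest $R$ | $\sqrt T$ | $\sqrt{kT}+nk$ bits |

The shape of the trade-off depends on $n$. If $n\le\sqrt{T/k}$, it is a threshold. Fewer than order $\sqrt{kT}$ bits give essentially no benefit, while $\tilde O(\sqrt{kT})$ bits give nearly centralized regret. For larger $n$ there is also a gradual part. A budget $B$ between about $\max\{n,\sqrt{kT}\}$ and $nk$ gives optimal regret of about $\sqrt{nkT/B}$. This part is not visible when only messages are counted.

By the message bound in Theorem 2, a protocol whose messages all have $\Omega(n)$ bits costs $\Omega(n\sqrt{kT})$. At nearly centralized regret, Theorem 1 improves on every such protocol by a factor of $\min\{n,\sqrt{T/k}\}$, up to logarithms.

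Shared randomness can be removed, nonconstructively, by Newman's argument [15]. After rounding there are at most $(k(T+1)^n)^T$ inputs. On every execution of our protocol, the loss and the number of bits are bounded by a polynomial in $nT$. Hoeffding's inequality and a union bound therefore give a list of $\mathrm{poly}(nT)$ random strings that preserves both expectations to within one on every input. The coordinator picks a string from the list and broadcasts its index, using $O(k\Lambda)$ bits.

## V. Conclusions

We determined, up to logarithmic factors, how many bits distributed prediction with expert advice requires at each level of regret. The answer is the sum of a cost $\sqrt{kT}$ for keeping the sites up to date and a cost $nkT/R^2$ for finding the competitive experts. The guarantees hold in expectation against an oblivious adversary, and we have not optimized the logarithmic factors. In particular, we have not shown that $\tilde O(\sqrt{kT}+nk)$ bits achieve the exact centralized order $\sqrt{T\ln n}$.

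## Appendix A: Proof of Lemma 3

We analyze the selection rule without its abort clause, and show that the clause is not triggered. By (4), $|G_t(i)|\le T+\Delta$ and $|G_t(i)-G_{t-1}(i)|\le3\Delta$.

*Number of stages.* Within a stage, the difference of two scores varies by at most $4(T+\Delta)$. For $r=7\Lambda^2$ we have $\gamma_r\ge20\Delta T>4(T+\Delta)$. No expert outside $N^r_{t_r}$ can then become the leader, so this stage, if reached, never ends.

*Pool size.* Fix $r$, an interval $\mathcal I\subseteq\{0,\dots,T\}$ and a nonempty set $S\subseteq[n]$. Call this triple *bad* if $S$ contains the leader at every time in $\mathcal I$, and more than $20\Lambda|S|$ experts outside $S$ belong to $\bigcup_{t\in\mathcal I}N_t^r$.

Condition on $(Z_j)_{j\in S}$. For $i\notin S$, put
$$c_i=\frac1{\gamma_r}\min_{t\in\mathcal I}\Big(\max_{j\in S}F_t^r(j)-G_t(i)\Big).$$
If the triple is bad, then the set $A=\{i\notin S:Z_i\ge c_i-1\}$ has more than $20\Lambda|S|$ members, and each member satisfies $Z_i\le c_i$. Given $A$, the variables $Z_i$ for $i\in A$ are independent, and each exceeds $c_i$ with probability at least $1/e$. The triple is therefore bad with probability at most
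$$(1-1/e)^{20\Lambda|S|}\le e^{-9\Lambda|S|}.$$
The probability that some triple with $r\le7\Lambda^2$ is bad is at most
$$(7\Lambda^2+1)(T+1)^2\sum_{s\ge1}n^se^{-9\Lambda s}\le2e^{-4\Lambda}\le1/T.$$
Also, $\max_iZ_i\le3\Lambda$ except with probability $ne^{-3\Lambda}\le1/T$. Assume from now on that this bound holds and that no triple is bad.

Taking $\mathcal I=\{t_r\}$ and $S$ to consist of the leader gives $|N_{t_r}^r|\le21\Lambda$. Taking $\mathcal I$ to be the times of stage $r$ and $S=N_{t_r}^r$ then bounds the pool size by $(21\Lambda)^2$. Hence there is no abort.

*A good sequence in the pools.* Consider a stage $r$ that ends, and let $i$ be the leader under $F^r$ at time $t_{r+1}$. Let $u$ be the first time after $t_r$ with $i\in N_u^r$. At time $u-1$, expert $i$ trails the leader by more than $\gamma_r$. Therefore
$$\bar F_u^r-F_u^r(i)>\gamma_r-6\Delta>0.$$
It follows that $u<t_{r+1}$, so the leader $j$ at time $u$ belongs to $N_{t_r}^r$.

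Follow $j$ in rounds $t_r+1,\dots,u$, and follow $i$ in rounds $u+1,\dots,t_{r+1}$. Both experts are in the pool when they are used. The switch occurs at an epoch boundary, because $i$ joins the pool in round $u+1$. By (4), the gain of this sequence, measured by $\Gamma$, is at least
$$\begin{aligned}
&F_u^r(j)-F_{t_r}^r(j)+F_{t_{r+1}}^r(i)-F_u^r(i)-4\Delta\\
&\qquad\ge\bar F_{t_{r+1}}^r-\bar F_{t_r}^r+\gamma_r-10\Delta\\
&\qquad\ge\bar F_{t_{r+1}}^{r+1}-\bar F_{t_r}^r.
\end{aligned}$$
The last step uses $\gamma_r-10\Delta\ge\gamma_r/2\ge(\gamma_{r+1}-\gamma_r)\max_iZ_i$.

In the final stage $r$, the leader at time $T$ belongs to $N_{t_r}^r$. Following it throughout the stage gains at least $\bar F_T^r-\bar F_{t_r}^r-2\Delta$.

These bounds telescope. Since $\bar F_0^0\le60\Lambda\Delta$ and $\bar F_T^r\ge\max_i\Gamma_T(i)-\Delta$, the total gain is at least $\max_i\Gamma_T(i)-63\Lambda\Delta$. The sequence is constant on each epoch, so (5) follows. ∎

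## Appendix B: Proof of Lemma 4

The protocol keeps an old expert for as long as a coupling with Hedge allows, as in [13], [16]. It checks the coupling by subsampling, much as acceptance tests are subsampled in [17]. Following an idea of [2], it earns negative regret on a few random blocks with full communication. The notation of this appendix is local.

The case $d=1$ is trivial. By padding with zero losses, and at most doubling $T$, we may assume that there are exactly $T$ rounds and that $k$ divides $T$. Set
$$\eta_0=T^{-1/2},\qquad w=\sqrt{k/T},\qquad\lambda=\ln(4dT^2),\qquad\alpha=28w\sqrt\lambda.$$

In an *online* round, the active site requests an expert, receives it, and returns its loss vector. This takes three messages. In a *synchronization*, the coordinator collects every site's total loss vector and its loss vector within the current block. This takes $O(k)$ messages.

If $\alpha\ge1$, then $T\le28\sqrt{kT\lambda}$, and running Hedge with every round online proves the lemma. Assume from now on that $\alpha<1$.

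*1) Blocks and phases.* Divide time into blocks of $k$ rounds. Consecutive blocks form phases $g=0,1,\dots$. Let $p_t$ be the distribution of Hedge, restarted at the beginning of phase $g$ with rate $\eta=2^{-g}\eta_0$.

For a block with first round $a$, and for $a\le t\le a+k$, put $\rho_t(i)=p_t(i)/p_a(i)$. Here $p_{a+k}$ is computed before any restart. Define
$$\mu=\sum_ip_a(i)\big(1-w-\min_t\rho_t(i)\big)_+,\qquad M=\sum_ip_a(i)\big(1-\min_t\rho_t(i)\big).$$
Then $0\le\mu\le1$ and $M\le\mu+w$.

Each block is independently a *probe* with probability $w$, using shared coins. A probe starts with a synchronization and is played online, so the coordinator learns its $\mu$. A phase ends after the probe at which the sum of $\mu$ over the probes of that phase reaches $2\ln d$.

If $2^g\ge\sqrt k$, then $\rho_t(i)\ge1-\eta k\ge1-w$, and so $\mu=0$. Hence there are $O(\ln k)$ phases. The value $\mu$ of a block is determined by the fixed losses and the earlier probe coins. Therefore
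$$\mathbb E\sum_{\text{blocks}}\mu=\frac1w\,\mathbb E\sum_{\text{probes}}\mu=O\Big(\frac{\ln d\,\ln k}{w}\Big).\tag{6}$$

*2) Prediction in a probe.* We use a running-minimum strategy of the Azéma–Yor type [18]. Put
$$\nu_t(i)=\min\Big\{1-w,\min_{a\le u\le t}\rho_u(i)\Big\},\qquad x_t(i)=\rho_t(i)-\nu_t(i),\qquad z_t(i)=\Big(1-\frac{x_t(i)}w\Big)_+.$$
The coordinator draws $i\sim p_t$, and with probability $z_t(i)$ replaces it by a fresh draw from $p_t$. The expected saving relative to Hedge is
$$\sum_ip_t(i)z_t(i)\big(\ell_t(i)-\langle p_t,\ell_t\rangle\big)\ge\frac1\eta\sum_iz_t(i)\big(p_t(i)-p_{t+1}(i)\big)-\frac\eta8.\tag{7}$$
This holds because Hoeffding's lemma gives $p_{t+1}(i)/p_t(i)\ge1-\eta(\ell_t(i)-\langle p_t,\ell_t\rangle)-\eta^2/8$.

Fix $i$ and write $\delta_t=\rho_{t+1}-\rho_t$. Let $\psi(x)=(w-x)_+^2/(2w)$ for $x\ge0$, and $\psi(x)=w/2-x$ for $x<0$. The derivative of $\psi$ is $(1/w)$-Lipschitz, and $\psi'(x_t)=-z_t$. We claim that
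$$\psi(x_{t+1})+\nu_t-\nu_{t+1}=\psi(x_t+\delta_t)\le\psi(x_t)-z_t\delta_t+\eta^2/w.$$
The equality follows by considering the two signs of $x_t+\delta_t$. For the inequality, the Taylor remainder vanishes if $x_t$ and $x_t+\delta_t$ are both at least $w$. Otherwise $\min\{\rho_t,\rho_{t+1}\}<\nu_t+w\le1$. Since $\rho_{t+1}/\rho_t\in[e^{-\eta},e^\eta]$, the remainder is then at most $(e^\eta-1)^2/(2w)\le\eta^2/w$.

Sum over the block, using $\psi\ge0$ and $\psi(x_a)=\psi(w)=0$. Then multiply by $p_a(i)$ and sum over $i$. By (7), a probe saves at least
$$\mu/\eta-2k\eta_0/w.\tag{8}$$

*3) An ideal rule for the other blocks.* At the start of a block, all sites hold a common expert $h$. Initially and after each probe, the coordinator draws $h$ from the Hedge distribution of the next round and broadcasts it.

Each block has an independent shared variable $U$, uniform on $(0,1)$. In a block that is not a probe, the *ideal rule* at time $t$ chooses $h$ if $\rho_t(h)\ge1-U$. Otherwise it draws an expert with probability proportional to $(p_t-p_a)_+$. Its choice at $t=a+k$ is the next held expert.

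If $h\sim p_a$, this choice has law $\min\{p_a,p_t\}+(p_t-p_a)_+=p_t$. By induction, conditionally on all probe coins, the ideal process has $h\sim p_a$ independently of the current $U$. It therefore has the same expected loss as Hedge outside the probes.

*4) Implementing the ideal rule.* In every round of every block, the active site reports its loss vector with probability $\min\{1,\alpha+\alpha^2/U^2\}$. The mean of this probability is at most $3\alpha$. In addition, a synchronization is scheduled every $\lceil1/\alpha\rceil$ blocks.

To estimate an expert's loss on an interval, the coordinator sums the reported losses divided by their probabilities, and clips the result at the length of the interval. Condition on all the variables $U$. Suppose that the interval has at most $N$ rounds and that all its reporting probabilities are at least $\pi$. Then
$$\Pr(\text{absolute error}>y)\le2e^{-\pi y^2/(3N)}.$$
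For $y<N$ this follows from Bernstein's inequality, and for $y\ge N$ the event is empty.

We apply this bound to two kinds of intervals:

- Each prefix of a block, with $N=k$ and $y=U/(16\eta_0)$. Here either every round is reported or we may take $\pi=\alpha^2/U^2$.
- Each interval from the last scheduled synchronization to the start of a block, with $N=2k/\alpha$, $y=1/(4\eta_0)$ and $\pi=\alpha$.

In both cases the exponent is at least $\lambda$. Hence all these errors, for all experts, are within their bounds on an event $\mathcal E$ of probability at least $1-1/T$.

Let $D_t(i)$ be the loss of $i$ in rounds $a,\dots,t-1$, and put
$$V_t=\sum_jp_a(j)\big(e^{\eta(D_t(h)-D_t(j))}-1\big)_+=\sum_jp_a(j)\Big(\frac{\rho_t(j)}{\rho_t(h)}-1\Big)_+.$$
After round $t-1$, the coordinator computes $\hat V_t$ by substituting its loss estimates into $p_a$ and $D_t$. It knows the exact totals at the start of the phase, because phases end with probes.

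On $\mathcal E$, the estimated distribution is within a factor $e^{1/2}$ of $p_a$, and each exponent is accurate to $U/8$. Using $(e^{x+\varepsilon}-1)_+\le e^\varepsilon(e^x-1)_++e^\varepsilon-1$ for $\varepsilon\ge0$, we obtain
$$\hat V_t\le2V_t+U/7,\qquad V_t\le2\hat V_t+U/7.\tag{9}$$

In a block that is not a probe, the sites play $h$ until $\hat V_t>3U/7$ for some $t\le a+k$. The coordinator then raises an *alarm*. It synchronizes, makes the rest of the block online, applies the ideal rule exactly, and broadcasts the next held expert.

On $\mathcal E$, as long as there is no alarm, (9) gives
$$1-\rho_t(h)\le1/\rho_t(h)-1\le V_t\le U.$$
Thus the protocol agrees with the ideal process on $\mathcal E$ when both use the same random draws.

*5) Messages.* On $\mathcal E$, an alarm implies $U<7\max_tV_t$, by (9). Since $\sum_jp_a(j)(\rho_t(j)-1)_+=\sum_jp_a(j)(1-\rho_t(j))_+\le M$, we have
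$$V_t\le\frac{M+(1-\rho_t(h))_+}{\rho_t(h)}.$$
Considering separately $\rho_t(h)\ge1/2$ and $\rho_t(h)<1/2$ gives
$$\min\{1,V_t\}\le2M+2(1-\rho_t(h))_+.$$
Take the maximum over $t$, and average over $U$ and $h\sim p_a$ in the ideal process. Given the probe coins, the probability that $\mathcal E$ holds and the block has an alarm is at most $28M\le28(\mu+w)$.

Each probe or alarm takes $O(k)$ messages. Reports and scheduled synchronizations take $O(\alpha T+k)$ messages in expectation. Every execution takes $O(T)$ messages, so the complement of $\mathcal E$ contributes $O(1)$. By (6) and the identity $wT=k/w=\sqrt{kT}$, the expected total is
$$O\big(\sqrt{kT}(\sqrt\lambda+\ln d\,\ln k)\big).$$
A message contains at most an expert index and two loss vectors, so it has $O(d\ln T)$ bits.

*6) Regret.* By (1), Hedge has regret at most $2^g\ln d/\eta_0+\eta_0T_g/8$ in a phase $g$ of length $T_g$. In a completed phase $g$, the terms $\mu/\eta$ in (8) sum to at least $2^{g+1}\ln d/\eta_0$. They cancel the first term of the bound for phase $g+1$. The expected number of probes is $wT/k$. Including the complement of $\mathcal E$, the regret is therefore at most
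$$\frac{\ln d}{\eta_0}+\frac{\eta_0T}8+2\eta_0T+1=O(\sqrt T\ln(2d)).\qquad∎$$

## Appendix C: Proof of Theorem 1

Take $\Delta=R/(126\Lambda)$, which is at least one when $c$ is large enough. The first three components of the protocol never use the predictions $I_t$. Conditionally on their randomness, the epochs, pools and surrogate losses are therefore fixed. Lemma 4 then applies in each epoch with $d\le(21\Lambda)^2$.

There are $O(\Lambda^4)$ epochs. Hence the expected surrogate loss exceeds the mean of the left side of (5) by $O(\Lambda^5\sqrt T)$. By Lemmas 2 and 3, inequality (5) fails with probability at most $3/T$, which contributes $O(1)$ to the regret. Applying Lemma 1 to the best original expert, and including the rounding errors, bounds the regret by
$$63\Lambda\Delta+O(\Lambda^5\sqrt T)=R/2+O(\Lambda^5\sqrt T).$$
This is at most $R$ when $c$ is large enough.

By Lemma 2, monitoring costs $O(\Lambda^9nkT/R^2)$ bits. Each epoch, including its initial broadcast, uses $O(\Lambda^2\sqrt{kT})$ messages in expectation, each of $O(\Lambda^3)$ bits. All epochs together cost $O(\Lambda^9\sqrt{kT})$ bits. ∎

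## Appendix D: Proof of Theorem 2

In this appendix, let $m=\lfloor T/k\rfloor\ge T/(2k)$. The sites are activated in $m$ cycles, and any remaining rounds have zero losses. It suffices to prove the bounds for random inputs. For a sum $S_N$ of $N$ independent fair signs, we use the standard estimates
$$\mathbb E|S_N|\ge\sqrt{N/2},\qquad\max_x\Pr(S_N=x)\le(N+1)^{-1/2}.$$

*1) Number of messages.* The case of no communication was treated in [2]. Draw an independent fair sign $\sigma$ for each cycle. Throughout that cycle, expert 1 has loss $(1+\sigma)/2$ and every other expert has loss $(1-\sigma)/2$. The expected loss of the best expert is at most $km/2-\sqrt{kT}/4$.

Consider the choice that a site would make if it received no message between the start of a cycle and its turn, defined arbitrarily when this cannot happen. This choice is independent of the sign of the cycle, so its expected loss is $1/2$. The actual choice differs from it only if the site receives such a message. Each message affects at most one of these comparisons. Hence
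$$R\ge\sqrt{kT}/4-\mathbb E[\text{number of messages}],$$
and the expected number of messages is at least $\sqrt{kT}/5$.

If $n<1024$, then $nkT/R^2\le1024k\le1024\sqrt{kT}$, and the theorem follows. Assume from now on that $n\ge1024$.

*2) Low regret reveals a hidden expert.* We adapt the hidden-coordinate method of [5], [6]. Let $\ell_t(i)=(1-\xi_t(i))/2$, where $\xi_t(i)\in\{-1,1\}$. Under $P_0$, all these signs are independent and fair.

Let $\sigma_{s,i}\in\{-1,0,1\}$ be the sign of the sum of $\xi_t(i)$ over the rounds of site $s$. For $j\in[n]$, define $P_j$ by
$$\frac{dP_j}{dP_0}=\prod_{s=1}^k(1+\delta\sigma_{s,j}),\qquad\delta=\frac{10R}{k\sqrt m}\le\frac12.$$
Under $P_j$, the sequences belonging to different pairs $(s,i)$ remain independent, and
$$\mathbb E_j\sum_t\xi_t(j)=k\delta\,\mathbb E|S_m|\ge k\delta\sqrt{m/2}.$$

Suppose that $t$ is the $u$-th round of its site, and put $v_t=(m-u+1)^{-1/2}$. Let $x$ be the sum of that site's earlier signs for expert $j$, and let $f_u(x)=\mathbb E\,\mathrm{sign}(x+S_{m-u})$. Under $P_j$, the conditional mean of $\xi_t(j)$ given the past is
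$$\frac{\delta\big(f_u(x+1)-f_u(x-1)\big)}{2\big(1+\delta f_{u-1}(x)\big)}\le2\delta v_t.$$
The inequality holds because, by parity, $f_u(x+1)-f_u(x-1)$ is at most twice the largest point mass of $S_{m-u}$. For $i\ne j$, the conditional mean of $\xi_t(i)$ is zero.

Draw a round $\tau$ independently, with probability proportional to $v_\tau$. Since $\sum_tv_t\le2k\sqrt m$, comparison with expert $j$ gives
$$R\ge\frac{k\delta\sqrt m}{2}\Big(\frac1{\sqrt2}-4P_j(I_\tau=j)\Big).$$
As $k\delta\sqrt m=10R$, we obtain $P_j(I_\tau=j)\ge1/8$ for every $j$.

*3) Revealing it takes many bits.* Let $\omega$ consist of $\tau$ and all the randomness of the protocol. Let $\Pi$ be the list of all messages, with their times and endpoints, followed by $I_\tau$. Let $Q_j$ be the law of $(\omega,\Pi)$ under $P_j$.

The average of $P_0(I_\tau=j)$ over $j\in[n]$ is $1/n\le1/16$. Pinsker's and Jensen's inequalities therefore give
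$$\frac1n\sum_{j=1}^n\mathrm{KL}(Q_0\|Q_j)\ge2\Big(\frac18-\frac1{16}\Big)^2=\frac1{128}.\tag{10}$$

Given $\omega$, a site's behavior depends only on its own input and the messages that it receives. The inputs consistent with a given $\Pi$ thus form a product set over the sites. So, under $P_0$, the sites' inputs are conditionally independent given $(\omega,\Pi)$. Writing $y_{s,j}=\mathbb E_0[\sigma_{s,j}\mid\omega,\Pi]$, we get
$$\frac{dQ_j}{dQ_0}=\prod_s(1+\delta y_{s,j}).$$
We have $\mathbb E_0y_{s,j}=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. Hence
$$\sum_j\mathrm{KL}(Q_0\|Q_j)\le\delta^2\sum_{s,j}\mathbb E_0y_{s,j}^2\le2\delta^2\sum_{s,j}\mathsf I(\sigma_{s,j};\Pi\mid\omega)\le2\delta^2\,\mathsf H(\Pi\mid\omega).\tag{11}$$
Here the mutual information $\mathsf I$ and the entropy $\mathsf H$ are taken under $P_0$, in nats. The second step is Pinsker's inequality, and the third uses the independence of the $\sigma_{s,j}$. Together, (10) and (11) give $\mathsf H(\Pi\mid\omega)\ge n/(256\delta^2)$.

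Let $B$ be the worst-case cost of the protocol. A message of $b\ge1$ bits, together with its time and endpoints, has a prefix-free encoding of length $O(b+\ln T)$. Therefore
$$\mathsf H(\Pi\mid\omega)\le O\big((B+1)\ln T\big)+\ln n.$$
For $n\ge1024$ we have $\ln n\le n/128\le n/(512\delta^2)$. Also $\delta^2\le200R^2/(kT)$, and part 1 gives $B+1=O(B)$. It follows that $B=\Omega(nkT/(R^2\ln T))$. Combining this with part 1 completes the proof. ∎
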